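\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newcommand\bR{\mathbb R}
\newcommand\bP{\mathbb P}
\newcommand\bQ{\mathbb Q}
\newcommand\tQ{\widetilde{\mathbb Q}}
\newcommand\bE{\mathbb E}
\newcommand\cF{\mathcal F}
\newcommand\cM{\mathcal M}
\newcommand\cO{\mathcal O}
\newcommand\cV{\mathcal V}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cT{\mathcal T}
\newcommand\sB{\mathsf B}
\newcommand\sZ{\mathsf Z}
\newcommand\eps{\varepsilon}
\newcommand\eT{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Snapshots of interacting neurons]{LAN property and minimax rates for mean field systems of neurons observed through snapshots}
\author{Claude}
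\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ leaky neurons with reset, interacting through their spikes in a mean-field regime. Their potentials are observed at finitely many fixed times, and no spike is recorded. We show that the gaps of order $1/N$ between the ordered potentials follow compound geometric laws, of which the mean-field limit retains only the mean. Unless the synaptic weights are exponential, the gaps reveal the past activity of the network. For constant, uniform or smoothly distributed weights, we prove local asymptotic normality (LAN) at rate $\sqrt N$ on every fixed sampling grid. For non-exponential weights we construct an efficient estimator of the spiking rate, for which two sampling times are enough. For a network started at rest, with constant or uniform weights, a single snapshot attains the nonparametric minimax rate of continuous observation. An independent sample of size $N$ from the mean-field limit is worse by a power of $N$.

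\textbf{AMS Classification 2020:} 62F12, 62M05, 62C20 (primary); 60G55, 60K35, 62G05 (secondary)
\end{abstract}
\maketitle

\section{Introduction}

Large networks of weakly coupled spiking neurons are commonly described by their mean-field limit \cite{DGLP,FL,CTV}. This suggests treating the potentials of $N$ neurons at a given time as a sample from the limit law, possibly corrected by Gaussian fluctuations. We show that the finite network can be much more informative than such a sample, and we determine where the additional information lies.

In our model each neuron spikes at a rate $f$ depending on its potential. It is then reset to zero, while all other potentials increase by $U/N$, with a random weight $U$ of law $\nu$. Between spikes, potentials decay at rate $\alpha$. We want to estimate $f$ as $N\to\infty$, on a fixed time interval.

Duarte, Loukianova and Velleret \cite{DLV} proved the LAN property and the efficiency of the maximum likelihood estimator when all potentials are observed continuously. Nonparametric rates under continuous observation are given in \cite{DLLL} for large $N$ without reset, and in \cite{HKL} for fixed $N$ and long times. In these works every spike is seen and the likelihood is explicit. For interacting diffusions, see \cite{DMH,NPK} for continuous observation and \cite{AHPP} for a vanishing sampling step. We know of no earlier LAN result for spiking networks sampled at fixed times. In that scheme a positive fraction of the neurons spikes several times between two observations, and each reset erases the earlier spikes of the neuron from its own potential.

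Our starting point is that these spikes leave a trace in the other potentials. The reset orders the neurons by the date of their last spike. Two neighbours in this order differ exactly by the inputs that arrived between their last spikes. Their gap, multiplied by $N$, is therefore close in law to
\[
c\,(U_0+\dots+U_K),
\]
where $c$ is the decay factor since that date and $K$ is geometric. The parameter $p$ of $K$ is the probability of having stayed silent since that date. The mean-field density at this place is $p/(c\,\bE U)$, so it only shows the ratio $p/c$. The law of the gap determines $p$ and $c$ separately, unless $\nu$ is exponential. In particular the gaps contain a clock.

We prove three consequences. Two snapshots identify the leak, the weight law and the past activity, and also $f$ on the whole visited range if $0$ is a possible initial potential (Theorem~\ref{th:gaps}). The sampled experiment is LAN, and for two snapshots its information is exactly that of the gap statistics (Theorems~\ref{th:LAN} and \ref{th:eff}). Finally, the mean-field limit does not even predict the right minimax rate (Theorem~\ref{th:np}).

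The main tool is a law, contiguous to that of the network, under which the blocks of spikes forming the gaps are independent. We build it by reading the spike trains backwards in time. Several ingredients are borrowed. The comparison with independent neurons follows Sznitman \cite{Sz} and Shiga and Tanaka \cite{ST}. Lemma~\ref{lem:red} is in the spirit of Le Cam and Yang \cite{LY88} and Goggin \cite{Go}. The role of the exponential law reflects R\'enyi's characterization of the Poisson process by thinning \cite{Re}. The estimator of the clock is a boundary regression as in \cite{HVK}.

Section~\ref{sec:model} presents the model and the results, and Section~\ref{sec:aux} collects auxiliary lemmas. Section~\ref{sec:gaps} describes the gaps. The LAN property is proved in Section~\ref{sec:LAN}, and the estimators are studied in Section~\ref{sec:est}.

\section{Model, assumptions and main results}\label{sec:model}

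\subsection{Finite system}
Let $(\pi^j)$ be independent Poisson random measures on $\bR_+^3$ with intensity $dt\,dy\,\nu(dw)$. For $i\le N$ and $t\in[0,T]$, let
\begin{multline*}
dX^i_t=-\alpha X^i_t\,dt+\frac1N\sum_{j\ne i}\int w\,\mathbf 1_{\{y\le f(X^j_{t-})\}}\pi^j(dt,dy,dw)\\
-X^i_{t-}\int\mathbf 1_{\{y\le f(X^i_{t-})\}}\pi^i(dt,dy,dw).
\end{multline*}
This is the system of \cite{DLV} with $b(x)=-\alpha x$ and $\varphi(x)=-x$. The vector $X_t=(X^i_t)_{i\le N}$ is called a \emph{snapshot}. Fix $0<f_-<f_+$ and $B>0$, and let $\cF$ be the set of $B$-Lipschitz functions $\bR_+\to[f_-,f_+]$. The following is assumed throughout.

\begin{ass}\label{ass:model}
We have $\alpha>0$ and $f\in\cF$. The law $\nu$ is carried by $(0,\infty)$ and has a finite second moment; its mean is $m$. The $X^i_0$ are i.i.d.\ with a compactly supported law $\mu_0$ on $\bR_+$.
\end{ass}

Let $(T_k,U_k)$ be the times and weights of all spikes, and $V^N_t=\frac1N\sum_{T_k\le t}U_ke^{-\alpha(t-T_k)}$. Then
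\begin{equation}\label{eq:pot}
X^i_t=\begin{cases}V^N_t-e^{-\alpha(t-s)}V^N_s&\text{if the last spike of $i$ in $(0,t]$ is at time $s$,}\\ V^N_t+e^{-\alpha t}X^i_0&\text{if there is none.}\end{cases}
\end{equation}
A neuron is \emph{silent} if it has no spike in $(0,T]$. Let $n$ be the number of the other neurons, $L_1>\dots>L_n$ their last spike times, and $L_{n+1}=0$. Let $z_j$ and $Y_j$ be the initial and final potentials of the neuron whose last spike is $L_j$, and $Y_{n+1}=V^N_T$. With $c(s)=e^{-\alpha(T-s)}$, the \emph{gaps} are
\begin{equation}\label{eq:gap}
G_j=N(Y_{j+1}-Y_j)=\sum_{L_{j+1}<T_k\le L_j}c(T_k)\,U_k>0,\qquad 1\le j\le n .
\end{equation}
If $n<N$, the silent neurons are those maximizing $X^i_T-e^{-\alpha T}X^i_0$, and the maximum is $Y_{n+1}$. Hence $n$, $(z_j)$ and $(G_j)$ can be read from $(X_0,X_T)$. The event $n\in\{0,N\}$ has exponentially small probability under all laws used below, and we ignore it.

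\subsection{Limit system}
The limit neuron $\bar X$ starts from $\mu_0$ and spikes at rate $f(\bar X_{t-})$. It is given by \eqref{eq:pot} with $V^N$ replaced by
\[
V_t=m\int_0^te^{-\alpha(t-s)}r(s)\,ds,\qquad r(t)=\bE f(\bar X_t).
\]
This fixed point problem has a unique solution, by Picard iteration (see also \cite{FL,CTV}). Let $\bar\mu_t$ be the law of $\bar X_t$. Put $x_{s,t}=V_t-e^{-\alpha(t-s)}V_s$ and
\[
S(s,t)=e^{-\int_s^tf(x_{s,v})dv},\qquad S_z(t)=e^{-\int_0^tf(V_v+e^{-\alpha v}z)dv}.
\]
Decomposing on the last spike, $q(t,z)=\bE[f(\bar X_t)\mid\bar X_0=z]$ solves
\begin{equation}\label{eq:ren}
q(t,z)=S_z(t)f(V_t+e^{-\alpha t}z)+\int_0^tq(s,z)S(s,t)f(x_{s,t})\,ds,
\end{equation}
and $r(t)=\int q(t,z)\mu_0(dz)$. If $0\in\supp\mu_0$, all the laws $\bar\mu_t$, $t\le T$, are carried by the \emph{visited range}
\[
D_f=\{V_t+e^{-\alpha t}z:\ t\le T,\ z\in\supp\mu_0\}.
\]
Define
\[
p(s)=S(s,T),\qquad \varpi=\int_0^Tr(s)p(s)\,ds,\qquad F(s)=\frac1\varpi\int_s^Tr(v)p(v)\,dv .
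\]
The inverse $\tau:[0,1]\to[0,T]$ of $F$ converts a relative rank $j/n$ into a last spike time. We write $\bar c=c\circ\tau$ and $\bar p=p\circ\tau$.

For $u\in[0,1]$, the expectation $\bE_u$ refers to the following independent variables: $z$ has density $q(\tau(u),\cdot)/r(\tau(u))$ with respect to $\mu_0$; $K$ equals $k\ge0$ with probability $\bar p(u)(1-\bar p(u))^k$; and $U_0,U_1,\dots$ have law $\nu$. We set $\Sigma=U_0+\dots+U_K$.

\subsection{Main results}
A \emph{test function} is a pair $\psi=(\psi_0(z),\psi_1(u,z,g))$ of bounded measurable functions such that $\psi_1$ and $\partial_g\psi_1$ are Lipschitz in $(u,g)$, uniformly in $z$. The gap statistic and its limit are
\begin{align*}
\cM_N(\psi)&=\frac1N\sum_{j=1}^n\psi_1(j/n,z_j,G_j)+\frac1N\sum_{i\text{ silent}}\psi_0(X^i_0),\\
\cM_f(\psi)&=\varpi\int_0^1\bE_u\,\psi_1(u,z,\bar c(u)\Sigma)\,du+\int\psi_0(z)S_z(T)\,\mu_0(dz).
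\end{align*}

\begin{theorem}\label{th:gaps}
\begin{enumerate}[(i)]
\item For each test function, $\sqrt N(\cM_N(\psi)-\cM_f(\psi))$ is tight, uniformly in $f\in\cF$.
\item If $\nu$ is not exponential, $\cM_f$ determines $\nu$, $\alpha$, $r$ and $p$. If moreover $0\in\supp\mu_0$, it determines $f$ on $D_f$.
\end{enumerate}
\end{theorem}

By contrast, the mean-field limit depends on $\nu$ only through $m$. From now on $\alpha$, $\nu$ and $\mu_0$ are known. We say that $\nu$ has a \emph{hard edge} if its support is compact with minimum $w_*>0$, and $\liminf_{\eps\to0}\nu([w_*,w_*+\eps])/\eps>0$.

\begin{ass}\label{ass:theta}
We have $f=f_\theta$ with $\theta$ in a compact set $\Theta\subset\bR^d$. For $\theta$ in a neighbourhood of $\Theta$, $f_\theta\in\cF$, and $(\theta,x)\mapsto f_\theta(x)$ is $C^2$ with bounded first and second derivatives.
\end{ass}

\begin{ass}\label{ass:nu}
One of the following holds.
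\begin{enumerate}[(a)]
\item $\nu$ is a Dirac mass.
\item $\nu$ is absolutely continuous and has a hard edge (for instance, it is uniform on a compact interval of $(0,\infty)$).
\item For $U\sim\nu$, $\log U$ has a positive absolutely continuous density with finite Fisher information (for instance, $\nu$ is gamma or log-normal).
\end{enumerate}
\end{ass}

Fix a grid $\cT=\{0=t_0<\dots<t_k=T\}$, and let $P^{\theta}_{N,\cT}$ be the law of $(X_t)_{t\in\cT}$. Write $\cM_\theta=\cM_{f_\theta}$. The information for continuous observation, found in \cite{DLV}, is
\[
I_{\rm cont}(\theta)=\int_0^T\bar\mu^\theta_s\big[\dot f_\theta\dot f_\theta\eT/f_\theta\big]\,ds .
\]

\begin{theorem}\label{th:LAN}
Under Assumptions \ref{ass:model} to \ref{ass:nu}, let $\theta\in\mathring\Theta$. There are a matrix $I_\cT(\theta)$ and statistics $\Delta_N$, converging in law to $\mathcal N(0,I_\cT(\theta))$ under $P^\theta_{N,\cT}$, such that for every bounded sequence $(h_N)$
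\[
\log\frac{dP^{\theta+h_N/\sqrt N}_{N,\cT}}{dP^{\theta}_{N,\cT}}=h_N\eT\Delta_N-\frac12h_N\eT I_\cT(\theta)h_N+o_P(1).
\]
We have $I_{\{0,T\}}\le I_\cT\le I_{\rm cont}$. Moreover $\sqrt N(\cM_N(\psi)-\cM_\theta(\psi))$ converges to a centred normal law with some variance $\sigma^2_\theta(\psi)$, and
\begin{equation}\label{eq:info}
h\eT I_{\{0,T\}}(\theta)\,h=\sup_\psi\big\{2\,h\eT\nabla_\theta\cM_\theta(\psi)-\sigma^2_\theta(\psi)\big\}.
\end{equation}
\end{theorem}

The first part of the next assumption is the one made in \cite{DLV} for continuous observation.

\begin{ass}\label{ass:id}
\begin{enumerate}[(i)]
\item For all $\theta\in\Theta$, $I_{\rm cont}(\theta)$ is positive definite, and $\int_0^T\bar\mu^\theta_s[|f_{\theta'}/f_\theta-1|]\,ds>0$ for all $\theta'\neq\theta$ in $\Theta$.
\item $\nu$ is not exponential.
\item Either $0\in\supp\mu_0$, or $f_\theta$ and $\dot f_\theta$ are real analytic on $[0,\infty)$ for all $\theta$.
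\end{enumerate}
\end{ass}

\begin{theorem}\label{th:eff}
Under Assumptions \ref{ass:model} to \ref{ass:id}, $I_\cT(\theta)$ is positive definite for every grid and every $\theta\in\mathring\Theta$. There is an estimator $\hat\theta_N$ based on $(X_t)_{t\in\cT}$ such that, for all such $\theta$:
\begin{enumerate}[(i)]
\item \textbf{Asymptotic normality:} $\sqrt N(\hat\theta_N-\theta)=I_\cT(\theta)^{-1}\Delta_N+o_P(1)$.
\item \textbf{Local asymptotic minimax:} for every $C>0$ and every bounded continuous subconvex loss $\mathsf w$,
\[
\lim_{N\to\infty}\sup_{\sqrt N|\theta'-\theta|\le C}\bE_{\theta'}\,\mathsf w\big(\sqrt N(\hat\theta_N-\theta')\big)=\int\mathsf w\,d\mathcal N(0,I_\cT(\theta)^{-1}).
\]
\end{enumerate}
\end{theorem}

The right-hand side is H\'ajek's lower bound, see \cite[7.12]{Ho}.

For the last result let $\beta\ge1$. Let $\cF^\beta$ consist of the $f\in\cF$ whose derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $B$, and whose derivative of order $\lceil\beta\rceil-1$ is $(\beta+1-\lceil\beta\rceil)$-H\"older with constant $B$.

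\begin{theorem}\label{th:np}
Suppose that $\nu$ has a hard edge. There are constants $C,c_0>0$ such that the following holds.
\begin{enumerate}[(i)]
\item Some function $\hat V$ of $(X_0,X_T)$ satisfies
\[
\sup_{f\in\cF}\bP_f\Big(\sup_{t\le T}|\hat V_t-V^N_t|>C\,(\log N/N)^{2/3}\Big)\to0 .
\]
\item Let $\mu_0=\delta_0$ and $v_N=(\log N/N)^{\beta/(2\beta+1)}$. Some estimator $\hat f$ based on $X_T$ alone satisfies
\[
\sup_{f\in\cF^\beta}\bP_f\Big(\sup_{D_f}|\hat f-f|>Cv_N\Big)\to0 .
\]
Every estimator $\tilde f$ based on $(X_t)_{t\le T}$ satisfies
\begin{equation}\label{eq:low}
\liminf_{N\to\infty}\sup_{f\in\cF^\beta}\bP_f\Big(\sup_{D_f}|\tilde f-f|>c_0v_N\Big)>0 .
\end{equation}
\item Let $\mu_0=\delta_0$. Every estimator based on $N$ independent variables of law $\bar\mu_T$ satisfies \eqref{eq:low} with $v_N$ replaced by the slower rate $N^{-\beta/(2\beta+2)}$.
\end{enumerate}
\end{theorem}

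The error in (i) is $o(N^{-1/2})$, so the snapshots retain the whole path of the finite-size fluctuations of the input.

\begin{remark}
The reference model simulated in \cite[Section 3]{DLV} has uniform weights and a sigmoid rate with parameter $(\theta_0,\theta_1,\theta_2)$. It satisfies Assumptions \ref{ass:model} to \ref{ass:id} when $\theta_0,\theta_2>0$ on $\Theta$. Indeed, $1/f_\theta=\theta_0^{-1}(1+e^{-\theta_2(x-\theta_1)})$, and exponential monomials are linearly independent on every interval.
\end{remark}

\begin{remark}
The linear leak, the total reset and the positivity of the weights are used throughout. As in \cite{DLV}, potentials are measured without error, which matters here because the gaps are of order $1/N$. The estimator of Theorem~\ref{th:eff} evaluates the exact likelihood, for which we have no closed form. The exponent in Theorem~\ref{th:np}(iii) is not claimed to be sharp.
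\end{remark}

\section{Auxiliary results}\label{sec:aux}

Constants $C$ do not depend on $N$ or on $f\in\cF$. A sequence of processes is \emph{$C$-tight} if it is tight with continuous limit points. We use freely Girsanov's theorem and martingale representation for point processes, Lenglart's inequality and the martingale central limit theorem \cite{JS}. We also use that bounded relative entropy implies contiguity.

\subsection{Comparison with independent neurons}
The \emph{history} $\omega_i$ of neuron $i$ consists of its initial potential, its spike times and their weights; $Z^i$ counts its spikes. Let $\bP$ be the law of $(\omega_i)_{i\le N}$ in the network. Let $\bQ$ be the law of $N$ independent limit neurons, with i.i.d.\ weights. Both $X^i$ and $\bar X^i$ are defined on this space, by \eqref{eq:pot} with $V^N$ and $V$ respectively. Put
\begin{gather*}
W_N(\phi)=\frac1{\sqrt N}\sum_i(\phi(\omega_i)-\bE_\bQ\phi),\\
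\eta_t=\sqrt N(V^N_t-V_t),\qquad \rho_t=\frac1{\sqrt N}\sum_i(f(X^i_t)-r(t)).
\end{gather*}
If $s$ is the last spike of $i$ up to time $t$, with $s=0$ if there is none, then
\begin{equation}\label{eq:D}
D^i_t:=\sqrt N(X^i_t-\bar X^i_t)=\eta_t-e^{-\alpha(t-s)}\eta_s .
\end{equation}

\begin{lemma}\label{lem:PQ}
Under $\bP$ and under $\bQ$, $\bE\sup_{t\le T}\eta_t^2\le C$ and $\eta$ is $C$-tight. Moreover $\sup_t\bE_\bP\rho_t^2\le C$, and both relative entropies between $\bP$ and $\bQ$ are at most $C$.
\end{lemma}

\begin{proof}
Under $\bP$ we have $\eta_t=\int_0^te^{-\alpha(t-s)}(m\rho_s\,ds+dM_s)$, where $M$ is a martingale with jumps $U_k/\sqrt N$ and $d\langle M\rangle_s\le C\,ds$. Martingale representation for one limit neuron gives predictable processes $\gamma^i$, bounded by $2f_+$, such that
\[
W_N(f(\bar X_t))=W_N(q(t,X_0))+\frac1{\sqrt N}\sum_i\int_0^t\gamma^i_s\,(dZ^i_s-f(\bar X^i_s)\,ds).
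\]
Replace $f(\bar X^i)$ by $f(X^i)$ on both sides. By \eqref{eq:D} this costs at most $C\sup_{s\le t}|\eta_s|$, and the integral becomes a $\bP$-martingale. Hence $\bE_\bP\rho_t^2\le C+C\,\bE_\bP\sup_{s\le t}\eta_s^2$. The inequalities of Doob and Gr\"onwall give the moment bounds. Under $\bQ$ the same formula for $\eta$ holds with $W_N(f(\bar X_s))$, which is bounded in $L^2$, in place of $\rho_s$. In both cases the formula gives $C$-tightness. The relative entropies are at most $C\,\bE\sum_i\int_0^T(f(X^i_s)-f(\bar X^i_s))^2ds\le C$.
\end{proof}

\subsection{Stability}

\begin{lemma}\label{lem:stab}
Suppose $0\in\supp\mu_0$. Let $f,\tilde f\in\cF$, with solutions $q,\tilde q$ of \eqref{eq:ren}, and let $\eps$ be the supremum of $|q-\tilde q|$ on $[0,T]\times\supp\mu_0$. Then $\sup_{D_f}|f-\tilde f|\le C\eps$.
\end{lemma}

\begin{proof}
Let $D(t)$ be the visited range of $f$ up to time $t$, which contains $[0,V_t]$. Let $M(t)=\sup_{D(t)}|f-\tilde f|$. Since $|V-\tilde V|\le C\eps$, we may replace $(\tilde q,\tilde V)$ by $(q,V)$ in equation \eqref{eq:ren} for $\tilde f$, at a cost $C\eps$. Subtracting the two equations gives
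\[
|f-\tilde f|(V_t+e^{-\alpha t}z)\le C\eps+C\int_0^tM(s)\,ds+C\int_0^t|f-\tilde f|(x_{s,t})\,ds .
\]
Now $V_s\ge mf_-e^{-\alpha T}s$ and $V$ is Lipschitz. So $0\le x_{s,t}\le V_{t-c_1s}$ for some constant $c_1\in(0,1]$, and the last integrand is at most $M(t-c_1s)$. Thus $M(t)\le C\eps+C\int_0^tM$, and Gr\"onwall's lemma applies.
\end{proof}

\subsection{LAN under loss of information}
For each $N$, let $\bQ^*$, $\bP$ and $\bP^h$, $h\in\bR^d$, be equivalent laws with $\bP^0=\bP$, and let $\cO$ be a sub-$\sigma$-field. A \emph{variable} is a sequence of random variables indexed by $N$. A variable $Y$ is in the \emph{closure} of a set of variables if, for each $\eps>0$, the set contains some $Y'$ with $\limsup_N\bQ^*(|Y-Y'|>\eps)<\eps$. Closures do not change if $\bQ^*$ is replaced by a mutually contiguous law.

Let $\cV$ and $\cH$ be vector spaces of variables such that, under $\bQ^*$:
\begin{itemize}
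\item[(V)] each $Y\in\cV$ is $\cO$-measurable and converges to a centred normal law;
\item[(H)] for each $Y\in\cH$, the conditional law of $Y$ given $\cO$ converges in probability to a deterministic centred normal law.
\end{itemize}
Let $\cL_1$ be the closure of $\cV+\cH$. Let $\cL_2$ be the closure of the span of the constants and of the products of two elements of $\cL_1$.

\begin{lemma}\label{lem:red}
Assume that $\bP$ and $\bQ^*$ are mutually contiguous and $\log(d\bP/d\bQ^*)\in\cL_2$. Assume that $\log(d\bP^h/d\bP)=h\eT\Delta-\frac12h\eT Ih+o_P(1)$ for all $h$, where $\Delta\in\cL_1^d$ converges to $\mathcal N(0,I)$ under $\bP$.

Then the elements of $\cL_1$ have jointly Gaussian centred limits under $\bP$. The restrictions of the $\bP^h$ to $\cO$ are LAN, with information $I^*$ given by
\[
h\eT I^*h=\sup_{Y\in\cV}\{2\Cov(Y,h\eT\Delta)-\Var Y\},
\]
where the covariances are those of the limit under $\bP$.
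\end{lemma}

\begin{proof}
Countably many elements of $\cV$ and $\cH$ suffice to approximate $\Delta$ and $\log(d\bP/d\bQ^*)$. By (V) and (H), they converge jointly under $\bQ^*$ to two independent centred Gaussian families $\mathbf v$ and $\mathbf h$. The convergence extends to closures. So $\Delta$ has a limit $\Delta_\infty$ in the Gaussian space they span, and $\log(d\bP/d\bQ^*)$ has a limit $\Lambda_\infty$ which is a limit in probability of quadratic forms plus constants.

Such a variable can be written $a_0+\sum_ka_k(g_k^2-1)$ with orthonormal Gaussians $g_k$ \cite[Theorems 6.1 and 6.12]{Ja}. Contiguity gives $\bE e^{\Lambda_\infty}=1$, so $a_k<1/2$. The law $\bP_\infty$ with density $e^{\Lambda_\infty}$ only changes the variances of the $g_k$. Hence $(\mathbf v,\mathbf h)$ is centred Gaussian under $\bP_\infty$. The first claim follows from Le Cam's third lemma, since any element of $\cL_1$ can be included in the construction.

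By contiguity $d\bP^h/d\bQ^*$ is uniformly integrable. It can therefore be approximated in $L^1$, for large $N$, by a bounded continuous function of finitely many elements of $\cV$ and $\cH$. By (H), conditioning such a function on $\cO$ amounts asymptotically to integrating its $\cH$-arguments against the law of $\mathbf h$. Conditioning is an $L^1$ contraction. So the densities on $\cO$ converge in law, jointly for finitely many $h$, to $\bE[\exp(\Lambda_\infty+h\eT\Delta_\infty-\frac12h\eT Ih)\mid\mathbf v]$. The likelihood ratios on $\cO$ thus converge to
\[
\bE_{\bP_\infty}\big[e^{h\eT\Delta_\infty-\frac12h\eT Ih}\,\big|\,\mathbf v\big]=e^{h\eT\Delta^*-\frac12h\eT I^*h},
\]
where $\Delta^*=\bE_{\bP_\infty}[\Delta_\infty\mid\mathbf v]$ and $I^*$ is its covariance under $\bP_\infty$.

Define the $k$-th coordinate of a central sequence as the log-likelihood ratio on $\cO$ at $h=e_k$, plus $I^*_{kk}/2$. The joint convergence gives the LAN expansion, and Le Cam's third lemma gives the limit law $\mathcal N(0,I^*)$. Since $\Delta^*$ is an orthogonal projection, the variational formula holds over the span of our countable family. The matrix $I^*$ does not depend on that family, which may contain any given $Y\in\cV$.
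\end{proof}

\section{Structure of the gaps}\label{sec:gaps}

In this section and the next we work on a window $(a,T]$ with $0\le a<T$. The case $a>0$ is needed only for grids with more than two points. The \emph{mark} $z$ of a neuron is its history up to time $a$, and $\mathsf m$ is its law under $\bQ$. For $a=0$ the mark is the initial potential and $\mathsf m=\mu_0$.

The objects $n,L_j,G_j,z_j,\varpi,F,\tau,\bE_u,\cM_N,\cM_f$ are defined relative to $(a,T]$, with $L_{n+1}=a$ and $q(s,z)=\bE_\bQ[f(\bar X_s)\mid z]$. This function solves \eqref{eq:ren} started at time $a$ from the bounded variable $\bar X_a$. By that equation, $q(\cdot,z)$, $r$, $p$ and $|\tau'|$ are Lipschitz and bounded away from $0$ and $\infty$, uniformly in $z$ and $f$. Under Assumption~\ref{ass:theta}, differentiating it twice shows that $q(\cdot,z)$, $r$ and $p$ have bounded second derivatives. Put
\[
\mathsf m_s=\frac{q(s,\cdot)}{r(s)}\,\mathsf m,\qquad u_j=\frac jn,\qquad \kappa(u)=\frac1{\bar p(u)}-1 .
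\]
Then $C^{-1}u\le\kappa(u)\le Cu$.

\subsection{A law with independent blocks}
Under $\bQ$, $n$ is binomial with parameters $N$ and $\varpi$. Given $n$, the $F(L_j)$ are uniform order statistics. Given these, the $z_j$ are independent with laws $\mathsf m_{L_j}$, and the marks of the silent neurons are i.i.d. Under $\bP$ and $\bQ$ we adjoin a variable $\Gamma$ which, given everything else, has the gamma law of shape $n+1$ and scale $1$. Define $E_0,\dots,E_n$ by
\[
\Gamma F(L_j)=E_0+\dots+E_{j-1},\qquad 1\le j\le n+1 .
\]
Under $\bQ$ and given $n$, these are independent standard exponential variables.

A spike in $(a,T]$ is \emph{erased} if its neuron, called its \emph{owner}, spikes again before $T$. Consider one limit neuron with last spike $L$, where $L=a$ if it is silent. Given $(z,L)$, its erased spikes $\hat Z$ have a density with respect to the unit Poisson process on $(a,L)$, proportional to
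\[
\prod_{s\in\hat Z\cup\{L\}}f(\bar X_{s-})\,\exp\Big(-\int_a^Tf(\bar X_s)\,ds\Big).
\]
Because of the reset, adding a point creates one factor of the product and changes only one other. So it multiplies the density by a number in $[C^{-1},C]$.

We now read $\hat Z$ backwards from $T$ to $a$, with $(z,L)$ known from the start. Its intensity $\lambda_s$ in this filtration is a conditional average of the multiplier above. Hence $C^{-1}\le\lambda_s\le C$ for $s<L$, and $\lambda_s=0$ otherwise. Its mean is the mean density of erased spikes,
\[
\bar\lambda(s)=r(s)(1-p(s))=\varpi\,|F'(s)|\,\kappa(F(s)).
\]
For the $N$ neurons, the backward filtration starts with the marks, the last spikes and $\Gamma$. Let $n_s=\#\{j\le n:L_j>s\}$, and set
\begin{gather*}
\Lambda_s=\sum_i\lambda^i_s,\qquad \Lambda'_s=\Gamma\,|F'(s)|\,\kappa(n_s/n),\qquad d\sZ_s=\frac{\sum_id\hat Z^i_s-\Lambda'_s\,ds}{\sqrt N},\\
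\delta_s=\frac{\Lambda'_s-N\bar\lambda(s)}{\sqrt N},\qquad \xi_s=\frac{\Lambda_s-\Lambda'_s}{\sqrt N}=W_N(\lambda_s)-\delta_s .
\end{gather*}

Let $\tQ$ be obtained from $\bQ$ by replacing each backward intensity $\lambda^i_s$ with $\lambda^i_s\Lambda'_s/\Lambda_s$, where $0/0=0$. This law can be generated in the following order:
\begin{enumerate}[1.]
\item $n$ and the $E_j$;
\item the erased times, a Poisson process with intensity $\Lambda'$;
\item the marks, the weights, and a uniform assignment of the indices $i$;
\item the owners of the erased spikes, from the latest to the earliest, with probabilities $\lambda^i_s/\Lambda_s$.
\end{enumerate}
Let $\bQ^*$ be obtained by drawing $z_j$ from $\mathsf m_{\tau(u_j)}$ instead of $\mathsf m_{L_j}$ in step 3.

\emph{Block} $j$ consists of the spikes in $(L_{j+1},L_j]$. It has $K_j$ erased spikes, and weights $U_{j,0},\dots,U_{j,K_j}$ with sum $\Sigma_j$. Under $\bQ^*$ and given $E_j$, the number $K_j$ is Poisson with mean $\kappa(u_j)E_j$. So, given $n$, the variables $B_j=(E_j,K_j,z_j,(U_{j,k})_k)$ are independent, and $(K_j,z_j,\Sigma_j)$ has the law used to define $\bE_{u_j}$. We extend $\bE_u$ to include $E$.

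In case (c) of Assumption~\ref{ass:nu}, Section~\ref{sec:LAN} uses a \emph{rescaled} version of $\bQ^*$. There, the weight $U$ of a spike at time $s$ in block $j$ is drawn so that $Uc(s)/\bar c(u_j)$ has law $\nu$, and $U_{j,k}$ denotes these rescaled weights. The $B_j$ keep the same law, and $G_j=\bar c(u_j)\Sigma_j$ exactly.

For a function $\Phi(u,B)$, put
\[
\sB(\Phi)=\frac1{\sqrt N}\sum_{j=1}^n\big(\Phi(u_j,B_j)-\bE_{u_j}\Phi\big),\qquad \mathsf n=\frac{n-N\varpi}{\sqrt N}.
\]
Let $\mathsf S(\psi_0)$ be the sum of $\psi_0$ over the silent marks, centred given $n$ and divided by $\sqrt N$. We have $F(L_j)-u_j=\Gamma^{-1}[\sum_{i<j}(E_i-1)-u_j(\Gamma-n)]$ and $\max_jE_j=O_P(\log N)$. Hence, uniformly in $j$ and $s\in(L_{j+1},L_j]$,
\begin{equation}\label{eq:clock}
\sqrt N(s-\tau(u_j))=\zeta(u_j)+o_P(1),\qquad \zeta(u)=\frac{\tau'(u)}\varpi\big(\sB(\mathbf 1_{[0,u]}E)-u\,\sB(E)\big).
\end{equation}
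The process $\zeta$ is $C$-tight by Donsker's theorem.

Finally, let $\phi$ be a bounded function of the mark and the spike times of one neuron. Backward martingale representation gives $\phi=\phi^0+\int\gamma_s(d\hat Z_s-\lambda_s\,ds)$, with $\phi^0=\bE_\bQ[\phi\mid z,L]$ and $|\gamma|\le2\|\phi\|_\infty$. Put $\gamma^N_s=\sum_i\gamma^i_s\lambda^i_s/\Lambda_s$. Summing over the neurons,
\begin{equation}\label{eq:rep}
W_N(\phi)=W_N(\phi^0)+\mathsf H(\phi)+\int\gamma^N_s\,d\sZ_s-\int\gamma^N_s\xi_s\,ds,
\end{equation}
where $\mathsf H(\phi)=N^{-1/2}\sum_i\int(\gamma^i_s-\gamma^N_s)\,d\hat Z^i_s$. The second and third terms are backward martingales under $\tQ$.

\subsection{Contiguity}
We use the following classical fact \cite[Chapter VI]{HS}. Let $y_k$ be i.i.d.\ with a positive absolutely continuous density $g$, score $\ell=-g'/g$ and finite Fisher information $J$. If $\max_k|a_k|\to0$ and $\sum_ka_k^2$ is bounded, then
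\begin{equation}\label{eq:HS}
\sum_k\log\frac{g(y_k-a_k)}{g(y_k)}=\sum_ka_k\ell(y_k)-\frac J2\sum_ka_k^2+o_P(1),
\end{equation}
and the shifted and unshifted laws are mutually contiguous.

\begin{lemma}\label{lem:cont}
The laws $\bP$, $\bQ$, $\tQ$ and $\bQ^*$ are mutually contiguous, even if $f\in\cF$ depends on $N$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:PQ} treats $\bP$ and $\bQ$. For $M>0$, let $\mathcal E$ be the event that $|n-N\varpi|+|\Gamma-n|\le M\sqrt N$ and that $M^{-1}\le n_s/(N(T-s))\le M$ whenever $n_s\ge1$. It belongs to the initial $\sigma$-field of the backward filtration, on which $\bQ=\tQ$. When $n_s=j$, $\Gamma F(s)$ lies between $E_0+\dots+E_{j-1}$ and $E_0+\dots+E_j$. By the strong law of large numbers, $\liminf_N\bQ(\mathcal E)\to1$ as $M\to\infty$. Constants may now depend on $M$.

On $\mathcal E$, $\Lambda_s$ and $\Lambda'_s$ are either both zero or both of order $N(T-s)$. So both relative entropies between $\bQ(\cdot\mid\mathcal E)$ and $\tQ(\cdot\mid\mathcal E)$ are at most $C\int_a^T\bE[\xi_s^2\mathbf 1_{\mathcal E}](T-s)^{-1}ds$. It suffices to prove that, under $\bQ$ and $\tQ$,
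\begin{equation}\label{eq:xi}
\bE[\xi_s^2\mathbf 1_{\mathcal E}]\le C(T-s).
\end{equation}
Given $n$, $n_s$ is binomial with parameters $n$ and $F(s)$. Since $\kappa$ is Lipschitz and $\kappa(0)=0$, we get $\bE[\delta_s^2\mathbf 1_{\mathcal E}]\le C(T-s)$. Also $\bE_\bQ\lambda_s^2\le C(T-s)$. This proves \eqref{eq:xi} under $\bQ$.

Under $\tQ$, apply \eqref{eq:rep} to $\phi=\lambda_s$, for which the integrals run over $(s,T)$. The term $W_N(\phi^0)$ has the same law as under $\bQ$, and the martingales have brackets at most $C(T-s)$ on $\mathcal E$. Therefore
\[
\bE[\xi_s^2\mathbf 1_{\mathcal E}]\le C(T-s)+C\int_s^T\bE[\xi_v^2\mathbf 1_{\mathcal E}]\,dv,
\]
and Gr\"onwall's lemma gives \eqref{eq:xi}.

To compare $\tQ$ and $\bQ^*$, condition on steps 1 and 2. The relative entropies for the marks are at most $C\sum_j(L_j-\tau(u_j))^2$, which is tight by \eqref{eq:clock}. In the rescaled version, the logarithms of the weights are shifted by $\alpha(s-\tau(u_j))$, and \eqref{eq:HS} applies by \eqref{eq:clock}.
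\end{proof}

From now on $o_P(1)$ refers to any of these laws.

\subsection{Proof of Theorem~\ref{th:gaps}}
(i) Work under $\bQ^*$, without rescaling, along any sequence $f_N\in\cF$. By \eqref{eq:gap} and \eqref{eq:clock}, uniformly in $j$,
\[
G_j=\bar c(u_j)\Sigma_j\big(1+\alpha N^{-1/2}(\zeta(u_j)+o_P(1))\big).
\]
Let $\Phi_\psi(u,B)=\psi_1(u,z,\bar c(u)\Sigma)$. The map $u\mapsto\bE_u\Phi_\psi$ is Lipschitz, so its Riemann sums have error $O(1/n)$. Taylor's formula, the law of large numbers and the $C$-tightness of $\zeta$ give
\begin{multline}\label{eq:exp}
\sqrt N(\cM_N-\cM_f)(\psi)=\sB(\Phi_\psi)+\mathsf S(\psi_0)+C_\psi\,\mathsf n\\
+\alpha\varpi\int_0^1\zeta(u)\,\bE_u\big[\bar c(u)\Sigma\;\partial_g\psi_1(u,z,\bar c(u)\Sigma)\big]du+o_P(1),
\end{multline}
where $C_\psi$ is deterministic and bounded. The right-hand side is tight, and Lemma~\ref{lem:cont} transfers this to $\bP$. For the rescaled version, \eqref{eq:exp} holds without the integral.

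(ii) The law of $\bar c(u)\Sigma$ under $\bE_u$ is continuous in $u$, so $\cM_f$ determines it for every $u$. At $u=0$ it is $\nu$. Put $\Psi(y)=1/\bE e^{-yU}-1$, so that $\Psi(y)\sim my$ as $y\to0$. Summing a geometric series,
\begin{equation}\label{eq:lap}
\frac1{\bE_u\,e^{-y\bar c(u)\Sigma}}=1+\frac{\Psi(\bar c(u)y)}{\bar p(u)} .
\end{equation}
Suppose $\Psi(cy)/p=\Psi(c'y)/p'$ for all $y$. Letting $y\to0$ gives $c/p=c'/p'$, so $\Psi(y)/y$ is invariant under $y\mapsto yc'/c$. If $c\ne c'$, it is constant and $\nu$ is exponential. Hence $\bar c$ and $\bar p$ are determined.

From $\bar c(1)=e^{-\alpha T}$ we obtain $\alpha$, then $\tau$, $F$ and $p$. The number $\varpi$ is $\cM_f(0,1)$, which gives $r=\varpi|F'|/p$. The $z$-marginal is $\mu_0$, and the law of $z$ given $u$ gives $q$ on $[0,T]\times\supp\mu_0$, by continuity. Lemma~\ref{lem:stab} concludes. \qed

\section{Proof of the LAN property}\label{sec:LAN}

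Fix $\theta\in\mathring\Theta$ and $f=f_\theta$. Let $\bP^h$ be the law of the network with parameter $\theta$ up to time $a$ and $\theta+h/\sqrt N$ afterwards, with $\Gamma$ adjoined as before. Taylor's formula and the martingale central limit theorem give, as in \cite[Theorem 2.4]{DLV}, the LAN expansion of $d\bP^h/d\bP$ with central sequence
\[
\Delta=\frac1{\sqrt N}\sum_i\int_a^T\frac{\dot f}f(X^i_{t-})\,(dZ^i_t-f(X^i_t)\,dt).
\]

Let $\cO$ be generated by the marks, $n$, the indices of the ranked neurons and the gaps. In cases (a) and (b) of Assumption~\ref{ass:nu} we add $\Gamma$, which does not change likelihood ratios. Let $\cV$ be spanned by the variables $\sqrt N(\cM_N-\cM_f)(\psi)$ and, in cases (a) and (b), by $(\Gamma-n)/\sqrt N$. In case (c), $\bQ^*$ is the rescaled version and $\ell$ is the score of $\log U$. We check the hypotheses of Lemma~\ref{lem:red}.

The law of a block has a density $\mathsf b_u$ which is continuous in $u$, with exponential tails in $(E,K)$. For all functions $\Phi$ used below, $u\mapsto\Phi(u,\cdot)\sqrt{\mathsf b_u}$ is piecewise continuous in $L^2$. So Lindeberg's condition holds and the variance of $\sB(\Phi)$ tends to $\varpi\int_0^1\Var_u\Phi\,du$. With \eqref{eq:exp}, this proves (V).

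\subsection{Observed and hidden fluctuations}

\begin{lemma}\label{lem:VH}
There is a space $\cH$ satisfying {\rm(H)} such that $\cL_1$ contains $\mathsf n$, all $\mathsf S(\psi_0)$, all $\mathsf H(\phi)$, and all $\sB(\chi\Phi)$. Here $\chi(u)$ is piecewise continuous, and $\Phi$ is one of $\Phi_\psi$, $E$, $K$, $\Sigma$ or, in case {\rm(c)}, $\sum_{k\le K}\ell(\log U_k)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the closure $\overline\cV$.} By \eqref{eq:exp}, $\overline\cV$ contains $\mathsf n$ and $\mathsf S(\psi_0)$. In case (c) it also contains $\sB(\Phi_\psi)$.

In cases (a) and (b) there are smooth functions $\vartheta$, compactly supported in $(0,2w_*)$, with $\int w\vartheta'(w)\nu(dw)=1$ and $\int\vartheta^2d\nu$ arbitrarily small. In case (a), take $\vartheta(m)=0$ and $\vartheta'(m)=1/m$. In case (b), smooth and normalize $-(w_*+\eps-w)_+$ on $\supp\nu$; then $\int\vartheta^2d\nu\le C\eps^2/\nu([w_*,w_*+\eps])\le C\eps$.

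Apply \eqref{eq:exp} with $\psi_1=\chi(u)\vartheta(g/\bar c(u))/\bar p(u)$ and $\chi$ Lipschitz. Only $K=0$ contributes to $\bE_u$. So the integral term is $\alpha\varpi\int\chi\zeta$, while $\sB(\Phi_\psi)$ has arbitrarily small variance. Hence $\int\chi\zeta\in\overline\cV$, and $\zeta(u)\in\overline\cV$ by $C$-tightness. Since $\sB(E)=(\Gamma-n)/\sqrt N+o_P(1)$, all $\sB(\chi E)$ are in $\overline\cV$. By \eqref{eq:exp} again, so are all $\sB(\Phi_\psi)$.

In all cases, $L^2$ approximation shows that $\sB(\Phi)\in\overline\cV$ when $\Phi$ depends only on $(u,z,\Sigma)$.

\emph{Step 2: the owners.} Condition on steps 1 to 3 of the construction of $\bQ^*$. Then $\mathsf H(\phi)$ is a sum of martingale differences bounded by $C/\sqrt N$. Its bracket is $N^{-1}\sum_i\int v^N_s\,d\hat Z^i_s$, where $v^N_s$ is the variance of $(\gamma^i_s)_i$ under the probabilities $\lambda^i_s/\Lambda_s$. Under $\bQ$, the bounded quantities $v^N_s$ and $\Lambda_s/N$ have deterministic limits for a.e.\ $s$, by the law of large numbers. So the bracket converges in probability to a constant, under $\bQ$ and hence under $\bQ^*$.

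By the martingale central limit theorem, the conditional law of $\mathsf H(\phi)$ converges in probability to a deterministic centred normal law. The conditioning includes $\cO$ and all the $B_j$. We may therefore add the variables $\mathsf H(\phi)$ to any space of block sums satisfying (H), and it remains to choose that space.

\emph{Step 3: cases (a) and (c).} In case (a), $K=\Sigma/m-1$, so nothing is needed. In case (c), take the variables $\sB(\chi(\Phi-\bE_u[\Phi\mid z,\Sigma]))$. Here $\cO$ reveals exactly $(z_j,\Sigma_j)$ about $B_j$, and (H) is Lindeberg's theorem applied conditionally.

\emph{Step 4: case (b).} Put $K'=K-\bE_u[K\mid\Sigma]$, $E'=E-\bE_u[E\mid\Sigma]$ and
\[
K^\perp=K'-b(u)E',\qquad b(u)=\Cov_u(K',E')/\Var_uE' .
\]
By Step 1 it suffices to prove (H) for the variables $\sB(\chi K^\perp)$.

We first consider $M$ independent blocks with the same parameter $u$, and show that
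\begin{equation}\label{eq:epsM}
\eps_M(u):=\frac1M\,\bE\Big(\bE\Big[\sum_{j\le M}K^\perp_j\,\Big|\,\Sigma_1,\dots,\Sigma_M,\sum_{j\le M}E_j\Big]\Big)^2\longrightarrow0
\end{equation}
as $M\to\infty$. Let $A=M^{-1/2}\sum K'_j$, $A'=M^{-1/2}\sum E'_j$ and $p=\bar p(u)$. Given the $K_j$ and $\Sigma_j$, the sum $\sum E_j$ has the gamma law of shape $\sum(K_j+1)$ and scale $p$. So the conditional law of $A'-pA$ converges in total variation to $\mathcal N(0,p)$, in probability. Given the $\Sigma_j$, the law of $A$ converges in probability to $\mathcal N(0,\Var_uK')$. By Bayes' formula, the law of $A$ given the $\Sigma_j$ and $A'$ is asymptotically that of the Gaussian regression, whose mean is $b(u)A'$. Fourth moments are bounded, so \eqref{eq:epsM} follows.

Now split the ranks into groups of $M$ consecutive indices; the last group may be shorter. Let $\mathcal G$ be generated by $n$, $E_0$, the marks, the indices and the sum of the $E_j$ over each group. Let $\cO'\supset\cO$ be generated by $\mathcal G$ and the gaps. The $\sigma$-field $\mathcal G$ fixes $\Gamma$ and the time interval of each group. So the gaps of a group are functions of $\mathcal G$ and of the data of that group, and the groups are independent given $\mathcal G$ and given $\cO'$.

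Let $R_l$ be the sum of $\chi K^\perp$ over group $l$, and $\hat R_l=\bE[R_l\mid\cO']$. The $\hat R_l$ are independent given $\mathcal G$, and their conditional means given $\mathcal G$ are independent and centred given $n$. Hence the $\hat R_l$ are orthogonal given $n$.

Fix $M$ and consider a group whose position tends to $u$. Each $G_j/\bar c(u_j)$ is the sum of the weights of block $j$, multiplied by factors which are independent of the weights and tend to $1$. Since $\nu$ has a density, dilation is continuous in total variation. So replacing the $G_j/\bar c(u_j)$ of this group by the $\Sigma_j$ changes their values by $o_P(1)$, and changes their joint law with all the times by $o(1)$ in total variation. Approximating $K^\perp$ in $L^2$ by bounded continuous functions, we get $\bE\hat R_l^2\to M\chi(u)^2\eps_M(u)$ for a.e.\ $u$. Therefore
\[
\lim_N\bE\Big(\frac1{\sqrt N}\sum_l\hat R_l\Big)^2=\lim_N\frac1N\,\bE\sum_l\hat R_l^2=\varpi\int_0^1\chi^2\eps_M\,du ,
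\]
which tends to $0$ as $M\to\infty$, by dominated convergence.

Given $\cO'$, the $R_l-\hat R_l$ are independent and centred. Their fourth moments are bounded in mean, and the conditional variance of $N^{-1/2}\sum_l(R_l-\hat R_l)$ is
\[
\bE\Big[\frac1N\sum_lR_l^2\,\Big|\,\cO'\Big]-\frac1N\sum_l\hat R_l^2 .
\]
The first term tends in $L^1$ to $\varpi\int\chi^2\Var_uK^\perp du$. Apply Lyapunov's theorem conditionally and let $M\to\infty$. This proves (H).
\end{proof}

\subsection{Linear statistics}

\begin{lemma}\label{lem:lin}
We have $W_N(\phi)\in\cL_1$ for every $\phi\in L^2(\bQ)$ depending on the mark and the spike times. Also $\eta_t\in\cL_1$ for $t\le T$, and $\int\chi\,d\sZ\in\cL_1$ for bounded deterministic $\chi$.
\end{lemma}

\begin{proof}
Let $\chi$ be Lipschitz. Replacing $\chi(s)$ by $\chi(\tau(u_j))$ on block $j$ turns $\int\chi\,d\sZ$ into $\sB((\chi\circ\tau)(K-\kappa E))$. By the It\^o isometry under $\tQ$ the error is $o_P(1)$, and the same isometry extends the claim to bounded $\chi$. By \eqref{eq:clock}, uniformly in $s$,
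\begin{equation}\label{eq:delta}
\delta_s=|F'(s)|\big[\kappa(F(s))(\mathsf n+\sB(E))-\varpi\,\kappa'(F(s))F'(s)\,\zeta(F(s))\big]+o_P(1).
\end{equation}
So $\int\chi(s)\delta_s\,ds\in\cL_1$ as well.

The set of $\phi$ with $W_N(\phi)\in\cL_1$ is closed in $L^2(\bQ)$. It contains the bounded functions $\phi(z,L)$ having two bounded derivatives in $L\in(a,T]$. Indeed, Taylor's formula at $\tau(u_j)$ and \eqref{eq:clock} give an expansion of the same form as \eqref{eq:exp}. So it contains all square integrable functions of $(z,L)$.

Let $\phi$ be bounded. By the law of large numbers under $\bQ$, $\gamma^N_s\to\bar\gamma^\phi(s):=\bE_\bQ[\gamma_s\lambda_s]/\bar\lambda(s)$ for a.e.\ $s$. Since $\int\xi_s^2ds$ is tight, we may replace $\gamma^N$ by $\bar\gamma^\phi$ in the last two terms of \eqref{eq:rep}. As $\xi_s=W_N(\lambda_s)-\delta_s$, we obtain
\[
W_N(\phi+\mathcal K\phi)\in\cL_1,\qquad\text{where}\quad\mathcal K\phi=\int_a^T\bar\gamma^\phi(s)\lambda_s\,ds .
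\]
The part of this integral over $(v,T)$ is known at backward time $v$. Hence $|\bar\gamma^{\mathcal K\phi}(v)|\le C\int_a^v|\bar\gamma^\phi(s)|ds$, and $\|\mathcal K^k\phi\|_\infty\le C^k\|\phi\|_\infty/k!$. So $\mathrm{Id}+\mathcal K$ is onto the bounded functions, which proves the first claim.

Finally, $\eta_t$ is the sum of such a $W_N(\phi)$ and of $N^{-1/2}\sum_{T_k>a}\chi(T_k)(U_k-m)$, with $\chi(s)=e^{-\alpha(t-s)}\mathbf 1_{s\le t}$. Under $\bQ$ the weights are independent of the times, so we may replace $\chi(T_k)$ by $\chi(\tau(u_j))$ on block $j$. In cases (a) and (b) this gives $\sB((\chi\circ\tau)(\Sigma-m(K+1)))$. In case (c), the rescaling adds $-\alpha m\varpi\int(\chi\circ\tau)\,\zeta/\bar p\,du+o_P(1)$, by \eqref{eq:clock}. All these variables are in $\cL_1$.
\end{proof}

\subsection{Likelihood ratios}

\begin{lemma}\label{lem:quad}
We have $\log(d\bP/d\bQ^*)\in\cL_2$ and $\Delta\in\cL_1^d$.
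\end{lemma}

\begin{proof}
\emph{From $\bQ$ to $\bP$.} Girsanov's formula, \eqref{eq:D} and the tightness of $\sup|\eta|$ give
\begin{multline*}
\log\frac{d\bP}{d\bQ}=\frac1{\sqrt N}\sum_i\int_0^TD^i_{t-}\frac{f'}f(\bar X^i_{t-})\,(dZ^i_t-f(\bar X^i_t)\,dt)\\
-\frac1{2N}\sum_i\int_0^T(D^i_t)^2\frac{f'^2}f(\bar X^i_t)\,dt+o_P(1).
\end{multline*}
Replace $\eta_t$ by $\eta_{\eps\lfloor t/\eps\rfloor}$ in \eqref{eq:D}. By $C$-tightness and Lenglart's inequality under $\bQ$, the error is small in probability when $\eps$ is small. The first term becomes a finite sum $\sum_l\eta_{l\eps}W_N(\phi_l)$ with $\phi_l\in L^2(\bQ)$. By the law of large numbers, the second becomes a deterministic quadratic form in the $\eta_{l\eps}$, up to $o_P(1)$. Both are in $\cL_2$ by Lemma~\ref{lem:lin}. Similarly,
\[
\Delta=W_N\Big(\int_a^T\frac{\dot f}f(\bar X_{t-})(dZ_t-f(\bar X_t)\,dt)\Big)-\frac1N\sum_i\int_a^TD^i_t\,\frac{\dot ff'}f(\bar X^i_t)\,dt+o_P(1),
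\]
and the same approximation gives $\Delta\in\cL_1^d$.

\emph{From $\tQ$ to $\bQ$.} Girsanov's formula in the backward filtration gives
\[
\log\frac{d\bQ}{d\tQ}=\sqrt N\int\log\frac{\Lambda_s}{\Lambda'_s}\,d\sZ_s+\int\Big(\log\frac{\Lambda_s}{\Lambda'_s}-\frac{\Lambda_s}{\Lambda'_s}+1\Big)\Lambda'_s\,ds,
\]
with integrals over $\{n_s\ge1\}$. By \eqref{eq:xi}, the contribution of $(T-\eps,T)$ has $L^1(\tQ)$ norm $O(\sqrt\eps)$ on $\mathcal E$. On $(a,T-\eps)$, $\Lambda'/N\to\bar\lambda$ uniformly, and $\bar\lambda$ is bounded below. Moreover $\int\xi_s^4ds$ is tight, by \eqref{eq:delta} and independence under $\bQ$. So this interval contributes
\[
\int_a^{T-\eps}\frac{\xi_s}{\bar\lambda(s)}\,d\sZ_s-\frac12\int_a^{T-\eps}\frac{\xi_s^2}{\bar\lambda(s)}\,ds+o_P(1).
\]
Approximate $\lambda$ in $L^2(\bQ\otimes ds)$ by bounded backward predictable step processes, and $\delta$ by step processes using \eqref{eq:delta}. Then $\xi=W_N(\lambda)-\delta$ is approximated in $L^2(ds)$, in probability, by predictable step processes with deterministic jump times and values in $\cL_1$. By Lenglart's inequality under $\tQ$ and Lemma~\ref{lem:lin}, the last display is in $\cL_2$.

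\emph{From $\bQ^*$ to $\tQ$.} Let $\sigma(u,B)=\partial_s\log(q/r)(\tau(u),z)$, to which we add $\alpha\sum_{k\le K}\ell(\log U_k)$ in case (c). Given all the times, the $\sigma(u_j,B_j)$ are independent and centred under $\bQ^*$. Taylor's formula for the marks, \eqref{eq:HS} for the weights and \eqref{eq:clock} give
\[
\log\frac{d\tQ}{d\bQ^*}=\frac1{\sqrt N}\sum_j\zeta(u_j)\,\sigma(u_j,B_j)-\frac\varpi2\int_0^1\zeta(u)^2\,\bE_u\sigma^2\,du+o_P(1).
\]
A conditional variance bound allows us to replace $\zeta$ by a step approximation. The result is a finite sum of products of elements of $\cL_1$, by Lemma~\ref{lem:VH}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LAN}]
Apply the above to the window $(t_{l-1},t_l]$. Lemmas~\ref{lem:cont}, \ref{lem:VH} and \ref{lem:quad} give the hypotheses of Lemma~\ref{lem:red}, so the restrictions of the $\bP^h$ to $\cO$ are LAN. Apart from $\Gamma$ and a negligible event, observing $\cO$ is the same as observing the whole past up to $t_{l-1}$ together with $X_{t_l}$. By the Markov property, the likelihood ratio of the transition from $X_{t_{l-1}}$ to $X_{t_l}$ is therefore
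\[
\exp\big(h\eT\Delta^l_N-\tfrac12h\eT I^lh+o_P(1)\big),\qquad \Delta^l_N\to\mathcal N(0,I^l),
\]
and $\Delta^l_N$ may be taken to be a function of these two snapshots.

The law with parameter $\theta+h_l/\sqrt N$ on the $l$-th window, for each $l$, is contiguous to $\bP$. So every limit point $(\Delta^l)_l$ of $(\Delta^l_N)_l$ satisfies $\bE\exp\sum_l(h_l\eT\Delta^l-\frac12h_l\eT I^lh_l)=1$ for all $(h_l)$. Thus the $\Delta^l$ are independent. This proves LAN with $\Delta_N=\sum_l\Delta^l_N$ and $I_\cT=\sum_lI^l$.

If $h_N\to h$, the laws with parameters $\theta+h_N/\sqrt N$ and $\theta+h/\sqrt N$ have relative entropy $O(|h_N-h|^2)$. This extends the expansion to bounded sequences. Under LAN the Hellinger affinity tends to $\exp(-h\eT Ih/8)$, and it increases when data are discarded. This gives $I_{\{0,T\}}\le I_\cT\le I_{\rm cont}$.

For \eqref{eq:info}, take $a=0$. Equation \eqref{eq:ren}, with $V$ expressed through $q$, is a $C^1$ fixed point equation of Volterra type in $C([0,T]\times\supp\mu_0)$. By the implicit function theorem, $q,r,V,p,\tau$ and $\cM_\theta(\psi)$ are $C^1$ in $\theta$. Under $\bP$, $(\Gamma-n)/\sqrt N$ is asymptotically independent of the network, so it can be dropped from the supremum in Lemma~\ref{lem:red}.

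It remains to identify the limit covariance $\mathsf c$ between $\Delta$ and $\sqrt N(\cM_N-\cM_\theta)(\psi)$. By Le Cam's third lemma, under $\bP^h$,
\[
\sqrt N(\cM_N-\cM_{\theta+h/\sqrt N})(\psi)\longrightarrow\mathcal N\big(h\eT(\mathsf c-\nabla_\theta\cM_\theta(\psi)),\,\sigma^2_\theta(\psi)\big).
\]
By Theorem~\ref{th:gaps}(i), these limit laws form a tight family as $h$ ranges over $\bR^d$. Hence $\mathsf c=\nabla_\theta\cM_\theta(\psi)$.
\end{proof}

\section{Estimation of the spiking rate}\label{sec:est}

In this section $a=0$.

\subsection{Efficient estimation}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
We first show that $\theta\mapsto\cM_\theta$ is injective on $\Theta$. Suppose $\cM_\theta=\cM_{\theta'}$. If $0\in\supp\mu_0$, Theorem~\ref{th:gaps}(ii) gives $f_\theta=f_{\theta'}$ on the visited range. In the analytic case, $V$ and $p$ agree, so $\int_s^T(f_\theta-f_{\theta'})(x_{s,t})\,dt=0$ for all $s$. A nonzero analytic function has a constant sign on some interval $(0,\eps)$. Taking $s$ close to $T$ therefore gives $f_\theta=f_{\theta'}$. In both cases $\theta=\theta'$ by Assumption~\ref{ass:id}(i).

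Next we show that the derivative is injective. Let $\partial$ be the derivative at $\theta\in\Theta$ in a direction $h$, and suppose $\partial\cM_\theta(\psi)=0$ for all $\psi$. Then $\partial\varpi=0$. Testing with $\psi_1=\chi(u)e^{-yg}$ and using \eqref{eq:lap}, we get
\[
y\Psi'(y)\,\partial\log\bar c(u)=\Psi(y)\,\partial\log\bar p(u)\qquad\text{for all }u\text{ and }y>0 .
\]
Letting $y\to0$ shows that the two logarithmic derivatives are equal. They vanish, since otherwise $\Psi$ would be linear. Thus $\partial\tau=0$, and then $\partial p$, $\partial F$, $\partial r$ and $\partial V$ vanish. Testing with functions of $(u,z)$ gives $\partial q=0$.

If $0\in\supp\mu_0$, Lemma~\ref{lem:stab} gives $f_{\theta+\eps h}-f_\theta=o(\eps)$ on the visited range, so $h\eT\dot f_\theta$ vanishes there. In the analytic case $\int_s^Th\eT\dot f_\theta(x_{s,t})\,dt=0$ for all $s$, so $h\eT\dot f_\theta=0$. In both cases $h\eT I_{\rm cont}(\theta)h=0$, and $h=0$. By \eqref{eq:info}, applied to small multiples of a suitable $\psi$, $I_{\{0,T\}}$ is positive definite. So is $I_\cT$.

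By compactness, finitely many test functions give a map $\theta\mapsto(\cM_\theta(\psi^k))_k$ whose derivative is injective on all of $\Theta$. This map separates close parameters, and finitely many further test functions separate the remaining pairs. The resulting map has a Lipschitz inverse. By Theorem~\ref{th:gaps}(i), a minimizer $\tilde\theta_N$ of $\sum_k|\cM_N(\psi^k)-\cM_\theta(\psi^k)|^2$ is $\sqrt N$-consistent.

We finish with Le Cam's one-step construction \cite[Chapter 6]{LY00}. Round $\tilde\theta_N$ to $N^{-1/2}\mathbb Z^d$. Interpolate the log-likelihood at $\tilde\theta_N+h/\sqrt N$, for $h\in\{0,e_k,e_k+e_l\}_{k\le l}$, by a quadratic polynomial in $h$. Let $\hat h$ be its maximizer, or $0$ if it is not strictly concave, and put $\hat\theta_N=\tilde\theta_N+\hat h/\sqrt N$. With probability close to one, $\sqrt N(\tilde\theta_N-\theta)$ takes one of a bounded number of bounded deterministic values. So Theorem~\ref{th:LAN} applies at the interpolation points, which gives (i).

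By Le Cam's third lemma, $\sqrt N(\hat\theta_N-\theta_N)\to\mathcal N(0,I_\cT(\theta)^{-1})$ under every sequence $\theta_N=\theta+O(N^{-1/2})$. This gives (ii).
\end{proof}

\subsection{Reconstruction of the input}

\begin{proof}[Proof of Theorem~\ref{th:np}(i)]
Let $\eps_N=(\log N/N)^{2/3}$ and $b_N=\lceil N\sqrt{\eps_N}\rceil$. Split the ranks into consecutive windows of size between $b_N$ and $2b_N$. On each window, consider the affine functions $A$ such that $A(j)\le\log(G_j/w_*)$ for all $j$ in the window. Choose one that is maximal at the midpoint, and put $\hat L_j=T+A(j)/\alpha$.

By Lemma~\ref{lem:cont} we may work under $\bQ^*$, without rescaling. For $C$ large, the following hold on all windows with probability tending to one, uniformly in $f$.
\begin{enumerate}[1.]
\item The map $j\mapsto\alpha(L_j-T)$ is within $C\eps_N$ of an affine function $A_0$. Indeed, the partial sums of the $E_j-1$ over a window are $O(\sqrt{b_N\log N})=O(N\eps_N)$, the function $\tau'$ is Lipschitz, and $(b_N/N)^2=O(\eps_N)$.
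\item The first and last thirds of the window each contain a rank with $K_j=0$ and $U_{j,0}\le w_*+C\eps_N$. This follows from the independence of the blocks, the hard edge, and $b_N\eps_N\ge\log N$.
\end{enumerate}
By \eqref{eq:gap}, $\log(G_j/w_*)\ge\alpha(L_j-T)$ for all $j$. So $A_0-C\eps_N$ is admissible, and $A-A_0\ge-C\eps_N$ at the midpoint. At the two ranks of item 2 we have $A-A_0\le C'\eps_N$. Since $A-A_0$ is affine, it is $O(\eps_N)$ on the whole window. Hence $\max_j|\hat L_j-L_j|\le C\eps_N$.

Let $Y(s)=\frac1N\sum_{T_k>s}c(T_k)U_k$, so that $Y(L_j)=Y_j$. Put $\hat Y(s)=Y_j$, where $j$ minimizes $|\hat L_j-s|$. With probability tending to one, the spacings of the $L_j$ are $O(\log N/N)$, and every interval of length $C\eps_N$ contains $O(N\eps_N)$ spikes. The latter holds because the spikes are dominated under $\bP$ by a Poisson process of rate $Nf_+$. As the weights are bounded,
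\begin{equation}\label{eq:Y}
\sup_{s\le T}|\hat Y(s)-Y(s)|\le C\eps_N .
\end{equation}
Since $V^N_s=(Y_{n+1}-Y(s))/c(s)$, we take $\hat V_s=(Y_{n+1}-\hat Y(s))/c(s)$.
\end{proof}

\subsection{Minimax rates}

\begin{proof}[Proof of Theorem~\ref{th:np}(ii)]
Here $\mu_0=\delta_0$, so $q(\cdot,0)=r$. The functions $r$ are bounded in the H\"older space $C^\beta$, uniformly over $\cF^\beta$. Indeed they are Lipschitz, and if $r\in C^\gamma$ then $V\in C^{\gamma+1}$, so differentiating \eqref{eq:ren} once gives $r\in C^{\min(\beta,\gamma+1)}$.

Let $h=(\log N/N)^{1/(2\beta+1)}$. Take a smooth kernel $k$, compactly supported in $(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $k_t(s)=h^{-1}k(\pm(s-t)/h)$, with the sign chosen so that the support lies in $(0,T)$. For $t$ in a grid of mesh $1/N$, define $\hat r$ by
\[
m\,c(t)\,\hat r(t)=\int_0^Tk_t'(s)\,\hat Y(s)\,ds .
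\]
By \eqref{eq:Y}, replacing $\hat Y$ with $Y$ costs $C\eps_N/h\le Ch^\beta$, because $\beta\ge1$. Next,
\begin{align*}
\int k_t'(s)Y(s)\,ds&=\frac1N\sum_lk_t(T_l)c(T_l)U_l\\
&=m\int k_t\,c\,r\,ds+\frac m{\sqrt N}\int k_t\,c\,\rho\,ds+M^{(t)} .
\end{align*}
The first term is $mc(t)r(t)+O(h^\beta)$. The second is at most $C(Nh)^{-1/2}\|\rho\|_{L^2[0,T]}$, which is $o_P(v_N)$ uniformly in $t$ and $f$, by Lemma~\ref{lem:PQ}. The last is the terminal value of a martingale whose jumps and bracket are at most $C/(Nh)$. By Bernstein's inequality and a union bound, it is at most $C\sqrt{\log N/(Nh)}=Cv_N$ on the whole grid, with probability tending to one.

Let $\hat f$ be an element of a countable subset of $\cF^\beta$, dense for local uniform convergence, whose mean rate is closest to $\hat r$ on the grid, up to $1/N$. That rate is then within $Cv_N$ of $r$ on $[0,T]$, and Lemma~\ref{lem:stab} gives the upper bound.

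For the lower bound, choose $x_*>0$ such that $\alpha x_*\le mf_-/2$ and $[0,x_*]\subset D_f$ for all $f\in\cF$. Between resets, $\bar X^i$ crosses $[0,x_*]$ at most once, at speed at least $mf_-/2$. So for every interval $J\subset[0,x_*]$,
\begin{equation}\label{eq:occ}
\int_0^T\mathbf 1_J(\bar X^i_t)\,dt\le C|J|\,(1+Z^i_T).
\end{equation}
Let $f_0=(f_-+f_+)/2$. Let $\chi_1,\dots,\chi_M$ be translates of a smooth bump of height $1$ and width $h$, with disjoint supports in $[x_*/4,x_*/2]$ and $M$ of order $1/h$. For small fixed $\eps$, $f_j=f_0+\eps h^\beta\chi_j$ belongs to $\cF^\beta$.

By Lemma~\ref{lem:PQ}, $\bP(|X^i_t-\bar X^i_t|>h)\le C/(Nh^2)\le Ch$. With \eqref{eq:occ}, the expected time spent by $X^i$ in $\supp\chi_j$ is at most $Ch$. So the relative entropy of $\bP_{f_j}$ with respect to $\bP_{f_0}$ is at most $C\eps^2Nh^{2\beta+1}=C\eps^2\log N$. For small $\eps$, Fano's lemma \cite[Theorem 2.5]{Ts} gives \eqref{eq:low}.
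\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}(iii)]
The last spike of the limit neuron has density $rp$ on $(0,T)$, and leads to the potential $x_{s,T}=m\int_s^Tcr$. So $\bar\mu_T$ has an atom of mass $p(0)$ at $V_T$, and density $p(s)/(mc(s))$ at the point $x_{s,T}\in(0,V_T)$.

Take now $h=N^{-1/(2\beta+2)}$, bumps $\chi_1,\chi_2$ as above, and
\[
f^\vartheta=f_0+\eps h^\beta(\chi_1\cos\vartheta+\chi_2\sin\vartheta).
\]
The continuous function $\vartheta\mapsto V_T^\vartheta-V_T^{\vartheta+\pi}$ takes opposite values at $0$ and $\pi$. So it vanishes at some $\vartheta$, and the two corresponding laws $\bar\mu_T$ have their atom at the same place.

The speed bound leading to \eqref{eq:occ} gives, for both functions,
\[
\int_0^T|r(t)-f_0|\,dt\le Ch^{\beta+1},\qquad \sup_s|\log p(s)+f_0(T-s)|\le Ch^{\beta+1}.
\]
By the first bound, the inverses of the two bi-Lipschitz maps $s\mapsto x_{s,T}$ differ by $O(h^{\beta+1})$. By the second, the log-likelihood ratio of the two laws is then uniformly $O(h^{\beta+1})$. Their $N$-fold products have relative entropy at most $CNh^{2\beta+2}=C$. The functions $f^\vartheta$ and $f^{\vartheta+\pi}$ are at distance at least $\eps h^\beta$ on $[0,x_*]$, and the two-point bound \cite[Theorem 2.2]{Ts} concludes.
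\end{proof}

\end{document}
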